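\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\oG}{\overline{\Gamma}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp and Polynomial Dimension-Free Complexity Bounds\\ for Dual Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barros, Guigues, Liang, and Monteiro recently bounded the iteration count of dual dynamic programming (DDP) independently of the state dimension. For $T$ stages whose costs are $\mu$-strongly convex in the decision and $M$-Lipschitz in the incoming state, their bound has order $(40T\kappa/\eps)^{2^{T-1}-1}\log(1/\eps)$, where $\kappa=M^2/\mu$ and $\eps$ is the tolerance. We improve this result in three ways. First, we show that the worst-case complexity of their framework is $\Theta(\kappa/\eps)^{2^{T-1}-1}$. Thus the factor $T$ and the logarithm can be removed, but the doubly exponential exponent is attained, both by classical multi-cut DDP and by two-cut DDP. Second, under the same assumptions, we show that a proximal forward pass with corrected centers finds and certifies a $\eps$-solution in ${\cal O}((T\kappa/\eps)^{2-2^{2-T}})$ iterations. This bound is at most quadratic in $T$ and $1/\eps$, and it is optimal among deterministic stagewise methods up to a squared double logarithm. Third, for the penalized formulation of linearly constrained problems, we reduce the bound for unmodified multi-cut DDP from doubly to singly exponential in $T$.

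\medskip
\noindent\textbf{Keywords:} dual dynamic programming, iteration complexity, lower bounds, proximal methods.
\end{abstract}

\section{Introduction}

We are interested in the convex problem with $T\ge2$ stages
\begin{equation}\label{pb}
G^\star:=\min_{x\in X}\ G(x):=\sum_{t=1}^T F_t(x_t,x_{t-1}),\qquad X:=X_1\times\cdots\times X_T .
\end{equation}
The state $x_0$ is given and each $X_t\subset\R^{n_t}$ is compact and convex. Each $F_t$ is convex, $\mu_t$-strongly convex in its first argument, and $M_{t-1}$-Lipschitz in its second. A point $y\in X$ is a $\eps$-solution of \eqref{pb} if $G(y)\le G^\star+\eps$. Our bounds are expressed through
\begin{equation}\label{kappa}
\kappa:=\max_{1\le t\le T-1}\frac{M_t^2}{\mu_t},\qquad \bar\kappa:=\sum_{t=1}^{T-1}\frac{M_t^2}{\mu_t}.
\end{equation}
By penalization, \eqref{pb} also covers the linearly constrained problem
\begin{equation}\label{pbc}
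E^\star:=\min\Big\{E(x):=\sum_{t=1}^TE_t(x_t):\ x\in X,\ A_tx_t+B_tx_{t-1}=b_t,\ t=1,\ldots,T\Big\}
\end{equation}
with finite convex functions $E_t$. A $\eps$-solution of \eqref{pbc} is a point of $X$ whose objective error and Euclidean constraint violation are both at most $\eps$.

Dual dynamic programming (DDP) is the deterministic form of nested decomposition \cite{Birge} and of stochastic DDP (SDDP) \cite{PP}. It replaces each cost-to-go function by a cutting-plane model, simulates the resulting greedy decisions, and adds cuts along the simulated trajectory. Lan \cite{Lan} and Zhang and Sun \cite{ZS} proved iteration bounds that are exponential in the state dimension, and \cite{ZS} contains lower bounds of the same type for Lipschitz convex problems. Lecl\`ere \cite{Lec} obtained bounds for SDDP with random sampling that are polynomial in the horizon and again exponential in the dimension.

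The closest work to ours is that of Barros, Guigues, Liang, and Monteiro \cite{BGLM}. Their framework FDDP contains multi-cut and two-cut DDP, and their main result \cite[Theorem 2.3]{BGLM} states that it finds a $\eps$-solution of \eqref{pb} within
\begin{equation}\label{old}
1+\left(1+\max\left\{2,\frac{40\bar\kappa}{\eps}\right\}^{2^{T-1}-1}\right)\log\frac{2\bar r}{\eps}
\end{equation}
iterations, where $\bar r$ bounds an initial gap. For \eqref{pbc}, with sets of diameter at most $D$, they deduce in \cite[Theorem 2.4]{BGLM} the bound
\begin{equation}\label{oldc}
{\cal O}\left(\left(T^2D^4/\eps^4\right)^{2^{T-1}-1}\log(1/\eps)\right).
\end{equation}
Barros and Guigues \cite{BG} extended the analysis to a variant of SDDP, where the same exponent appears. We know of no better dimension-free bounds for DDP.

The exponent in \eqref{old} equals $511$ for ten stages. One may therefore ask whether it comes from the analysis, from the method, or from the problem class. We show that it comes from the method, and that a small change to the method removes it. The paper makes the following contributions.

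\medskip
\textbf{Worst-case complexity of FDDP.} Every instance of FDDP stops within
\[
{\cal O}\big(\max\{2,24\kappa/\eps\}^{2^{T-1}-1}\big)
\]
iterations (Theorem~\ref{th:upper}). When the stages have equal constants and $\eps\le\kappa$, this improves \eqref{old} by a factor of order at least $(T-1)^{2^{T-1}-1}\log(2\bar r/\eps)$. Conversely, for $T\ge3$ and $\eps\le2^{-13}\kappa$, multi-cut and two-cut DDP can need more than $(2^{-11}\kappa/\eps)^{2^{T-1}-1}$ iterations (Theorem~\ref{th:lower}). Averaging the trial points does not help on our instance.

\medskip
\textbf{A proximal DDP method of polynomial complexity.} We add a proximal term to the forward pass and move its center using the multipliers of that pass. Under exactly the assumptions of \cite{BGLM}, the resulting method, PDDP, stops with a certified $\eps$-solution within
\begin{equation}\label{new}
4\max\{1,8\bar\kappa/\eps\}^{2-2^{2-T}}
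\end{equation}
iterations (Theorem~\ref{th:prox}). Two cuts per stage suffice. Among deterministic methods that solve stage subproblems, \eqref{new} is optimal up to a factor ${\cal O}(\min\{T,\log\log(\bar\kappa/\eps)\}^2)$ (Theorem~\ref{th:oracle}). Proximal forward passes were introduced by Asamov and Powell \cite{AP} and by Guigues, Lejeune, and Tekaya \cite{GLT}, who prove asymptotic convergence for vanishing proximal weights. Our weights grow linearly, and our centers are different.

\medskip
\textbf{Smooth coupling and linear constraints.} If the costs are smooth in the incoming state, multi-cut DDP converges linearly, with a constant that is only singly exponential in $T$ (Theorem~\ref{th:smooth}). For this method and the reformulation of \eqref{pbc} used in \cite{BGLM}, the bound \eqref{oldc} becomes $[{\cal O}(TD^2/\eps^2)]^{T-1}$ up to a logarithm. PDDP with an exact penalty needs ${\cal O}(T^2D^2/\eps^2)$ iterations (Theorem~\ref{th:con}).

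\medskip
Section~\ref{sec:methods} describes the methods and states the results. Section~\ref{sec:analysis} proves the upper bounds for \eqref{pb}, and Section~\ref{sec:hard} constructs the instances behind the lower bounds.

\subsection{Basic definitions and notation}

Vector norms are Euclidean and matrix norms are spectral. The closed ball of radius $r$ around the origin is $B(0;r)$. We write $u(j)$ for coordinate $j$ of $u$, $e_j$ for the corresponding unit vector, $\partial$ for the convex subdifferential, and $\mathbf 1[\cdot]$ for the indicator of a statement. The number $D_t>0$ bounds the diameter of $X_t$, and $D:=\max_tD_t$. We often use the following fact: if $x$ minimizes a $\mu$-strongly convex function $f$ over a convex set, then $f(u)\ge f(x)+\frac\mu2\|u-x\|^2$ on that set.

\section{DDP methods for a class of strongly convex problems}\label{sec:methods}

Subsection~\ref{ss:form} lists the assumptions. Subsections~\ref{ss:fddp} and~\ref{ss:pddp} present FDDP and PDDP with their complexities for \eqref{pb}, and Subsection~\ref{ss:con} treats \eqref{pbc}.

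\subsection{Problem formulation}\label{ss:form}

Our standing assumptions are those of \cite{BGLM}. With $X_0:=\{x_0\}$, they require for $t=1,\ldots,T$ that:
\begin{itemize}
\item[A0.] $X_t\subset\R^{n_t}$ is a nonempty compact convex set;
\item[A1.] $F_t$ is a finite convex function on $\R^{n_t}\times\R^{n_{t-1}}$;
\item[A2.] $F_t(\cdot,z)$ is $\mu_t$-strongly convex for all $z\in X_{t-1}$, where $\mu_t>0$;
\item[A3.] $\partial_zF_t(u,z)\subset B(0;M_{t-1})$ for all $(u,z)\in X_t\times X_{t-1}$.
\end{itemize}
We exclude the trivial case $\kappa=0$. These assumptions do not imply that $G$ is strongly convex with a modulus comparable to $\min_t\mu_t$. Two further conditions are used only where stated:
\begin{itemize}
\item[A2$'$.] $F_t(u,z)-\frac{\mu_t}2\|u\|^2$ is jointly convex in $(u,z)$ for all $t$;
\item[A4.] $F_{t+1}(u,\cdot)$ has an $L_t$-Lipschitz gradient on $\R^{n_t}$ for all $u\in X_{t+1}$ and $1\le t\le T-1$.
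\end{itemize}

For a convex lower semicontinuous function $\Gamma:X_t\to\R$, let
\begin{equation}\label{V}
\V_{t-1}(z;\Gamma):=\min_{u\in X_t}\ F_t(u,z)+\Gamma(u),\qquad z\in\R^{n_{t-1}}.
\end{equation}
The cost-to-go functions are $\Q_T:=0$ and $\Q_{t-1}:=\V_{t-1}(\cdot;\Q_t)$, so that $\Q_0(x_0)=G^\star$. The next fact is standard, and we use it throughout.

\begin{proposition}\label{pr:V}
The function $V:=\V_{t-1}(\cdot;\Gamma)$ is finite and convex, and $\partial V(z)\subset\partial_zF_t(u,z)$ whenever $u$ attains the minimum in \eqref{V}. In particular, on $X_{t-1}$ its subgradients have norm at most $M_{t-1}$ and it is $M_{t-1}$-Lipschitz.
\end{proposition}

\begin{proof}
The minimum is attained by compactness, and partial minimization preserves convexity. If $s\in\partial V(z)$, then $F_t(u,z')-F_t(u,z)\ge V(z')-V(z)\ge\inner{s}{z'-z}$ for all $z'$. The last claim now follows from A3.
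\end{proof}

\subsection{FDDP and its worst-case complexity}\label{ss:fddp}

We recall the framework of \cite{BGLM}, indexing each cut by the trial point at which it is computed. Throughout, $x_0^k:=x_0$ and $\Gamma_T^k:=0$.

\begin{definition}[\cite{BGLM}]
Let $x$ attain the minimum in \eqref{V}. A shadow of $\Gamma$ for this subproblem is a convex lower semicontinuous function $\oG\le\Q_t$ on $X_t$ such that $\oG(x)=\Gamma(x)$ and $x$ minimizes $F_t(\cdot,z)+\oG$ over $X_t$.
\end{definition}

\algrule
\noindent\textbf{FDDP} \cite{BGLM}
\algrule
\noindent\textbf{Inputs:} $\eps>0$ and $x^0\in X$.

\noindent\textbf{Step 1: (initialization)} For $t=T-1,\ldots,1$, compute $\ell_t^0$ by \eqref{cut} with $k=0$ and put $\Gamma_t^1:=\ell_t^0$. Let $k=1$.

\noindent\textbf{Step 2: (forward pass)} For $t=1,\ldots,T$, compute
\begin{equation}\label{fwd}
x_t^k:=\argmin_{u\in X_t}\ F_t(u,x_{t-1}^k)+\Gamma_t^k(u),\qquad m_{t-1}^k:=\V_{t-1}(x_{t-1}^k;\Gamma_t^k).
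\end{equation}
Let $y^k$ be a point of $\{x^0,\ldots,x^k\}$ with the least value of $G$.

\noindent\textbf{Step 3: (stopping test)} If $p^k:=G(y^k)-m_0^k\le\eps$, return $y^k$.

\noindent\textbf{Step 4: (backward pass)} For $t=T-1,\ldots,1$, compute
\begin{equation}\label{cut}
\ell_t^k:=\V_t(x_t^k;\Gamma_{t+1}^{k+1})+\inner{s_t^k}{\cdot-x_t^k},\qquad s_t^k\in\partial\V_t(\cdot;\Gamma_{t+1}^{k+1})(x_t^k),
\end{equation}
choose a shadow $\oG_t^k$ of $\Gamma_t^k$ for \eqref{fwd}, and put $\Gamma_t^{k+1}:=\max\{\ell_t^k,\oG_t^k\}$. Increase $k$ by one and return to Step 2.
\algrule

Backward induction gives $\Gamma_t^k\le\Q_t$ on $X_t$. Hence $m_t^k\le\Q_t(x_t^k)$, and the returned point is a $\eps$-solution. \emph{Multi-cut DDP} takes $\oG_t^k=\Gamma_t^k$. \emph{Two-cut DDP} takes the convex combination of the at most two affine pieces of $\Gamma_t^k$ given by optimal multipliers of \eqref{fwd}.

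We call a run \emph{conservative} if $\oG_t^k\le\max_{j<k}\ell_t^j$ on $X_t$ for all $t$ and $k$. Both methods above are conservative, as is every shadow rule that only selects or averages previous cuts.

\begin{theorem}\label{th:upper}
Under A0--A3, for any starting point and any choice of shadows, FDDP stops after at most
\[
3+26\cdot2^{2-T}\max\left\{2,\frac{24\kappa}{\eps}\right\}^{2^{T-1}-1}
\]
iterations.
\end{theorem}

The next result shows that only the absolute constants in this bound can be improved.

\begin{theorem}\label{th:lower}
Let $T\ge3$, $M,\mu>0$, $\kappa=M^2/\mu$, and $0<\eps\le2^{-13}\kappa$. There are an instance satisfying A0--A3 and A2$'$ with $M_t=M$ and $\mu_t=\mu$, a starting point $x^0$, and an integer
\[
K\ge\left(\frac{\kappa}{2^{11}\eps}\right)^{2^{T-1}-1}
\]
such that, in every conservative run of FDDP:
\begin{itemize}
\item[a)] no convex combination of $x^0,\ldots,x^K$ is a $\eps$-solution;
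\item[b)] $m_0^k<G^\star-\eps$ for $k=1,\ldots,K$.
\end{itemize}
\end{theorem}

The dimension of this instance is of order $K$, so there is no conflict with \cite{Lan}. Its coupling is nonsmooth. With smooth coupling, multi-cut DDP is much faster.

\begin{theorem}\label{th:smooth}
Under A0--A4, multi-cut DDP satisfies
\[
p^k\le e^{-(k-1)/\Lambda}\sum_{t=1}^{T-1}\frac{L_tD_t^2}2,\qquad\text{where}\quad\Lambda:=\prod_{t=1}^{T-1}\left(1+\frac{4L_t}{\mu_t}\right).
\]
\end{theorem}

\subsection{A proximal DDP method with $T$ stages}\label{ss:pddp}

Given $\sigma_1,\ldots,\sigma_{T-1}>0$, put $\sigma_T:=0$ and $\|u\|_\sigma^2:=\sum_{t=1}^{T-1}\sigma_t\|u_t\|^2$. The last stage has no proximal term and needs no center.

\algrule
\noindent\textbf{PDDP: Proximal Dual Dynamic Programming}
\algrule
\noindent\textbf{Inputs:} $\eps>0$, $x^0\in X$, $\sigma_1,\ldots,\sigma_{T-1}>0$, and $\delta\ge0$.

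\noindent\textbf{Step 1: (initialization)} Perform Step 1 of FDDP, and put $c^1:=x^0$ and $w^0:=0$.

\noindent\textbf{Step 2: (forward pass)} For $t=1,\ldots,T$, let $\lambda_t^k:=(k-1)\sigma_t/2$ and compute
\begin{equation}\label{pfwd}
x_t^k:=\argmin_{u\in X_t}\ F_t(u,x_{t-1}^k)+\Gamma_t^k(u)+\frac{\lambda_t^k}2\|u-c_t^k\|^2 .
\end{equation}
Record multipliers $g_t^k\in\partial\Gamma_t^k(x_t^k)$ and $v_{t-1}^k$ such that, with $q_t^k:=g_t^k+\lambda_t^k(x_t^k-c_t^k)$,
\begin{equation}\label{kkt}
F_t(u,z)\ge F_t(x_t^k,x_{t-1}^k)-\inner{q_t^k}{u-x_t^k}+\inner{v_{t-1}^k}{z-x_{t-1}^k}\quad\forall\,(u,z)\in X_t\times\R^{n_{t-1}}.
\end{equation}
Define $y^k$ as in FDDP.

\noindent\textbf{Step 3: (center correction and stopping test)} Compute
\begin{align}
c_t^{k+1}&:=x_t^k-\frac{2}{(k+1)\sigma_t}\,(v_t^k-g_t^k),\qquad t=1,\ldots,T-1,\label{center}\\
w^k&:=\frac{k-1}{k+1}\Big(w^{k-1}+\frac12\|x^k-c^k\|_\sigma^2\Big)+\frac{2G(x^k)}{k+1}-\frac12\|x^k-c^{k+1}\|_\sigma^2.\label{w}
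\end{align}
If $G(y^k)-(w^k-\delta)\le\eps$, return $y^k$.

\noindent\textbf{Step 4: (backward pass)} Perform Step 4 of FDDP, replacing the shadow by $\oG_t^k:=\Gamma_t^k$ (multi-cut) or by $\oG_t^k:=\Gamma_t^k(x_t^k)+\inner{g_t^k}{\cdot-x_t^k}$ (two-cut).
\algrule

Three remarks on PDDP follow.

First, the multipliers in \eqref{kkt} exist and are part of a primal-dual solution of \eqref{pfwd}. Indeed, let $v_{t-1}^k$ be a subgradient of the optimal value of \eqref{pfwd} with respect to the incoming state. Then $(x_t^k,x_{t-1}^k)$ minimizes
\[
F_t(u,z)-\inner{v_{t-1}^k}{z}+\Gamma_t^k(u)+\frac{\lambda_t^k}2\|u-c_t^k\|^2
\]
over $X_t\times\R^{n_{t-1}}$, and the subdifferential sum rule supplies $g_t^k$.

Second, $v_t^k$ is the marginal cost of $x_t^k$ reported by stage $t+1$, while $g_t^k$ is the marginal cost predicted by the model. The update \eqref{center} corrects the trial point by their difference. By induction, $\Gamma_t^k$ is a finite maximum of affine functions on $\R^{n_t}$ with slopes in $B(0;M_t)$. Also, \eqref{kkt} for stage $t+1$ gives $v_t^k\in\partial_zF_{t+1}(x_{t+1}^k,x_t^k)$. Therefore
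\begin{equation}\label{slopes}
\|g_t^k\|\le M_t,\qquad\|v_t^k\|\le M_t\qquad(1\le t\le T-1).
\end{equation}
Our worst-case bound uses the models only through \eqref{slopes}. Their accuracy enters the finer estimate \eqref{post}.

Third, \eqref{center} is in the spirit of the extragradient correction of Solodov and Svaiter \cite{SS} and of the incremental subgradient-proximal steps of Bertsekas \cite{Ber}. The number $w^k$ is the minimum of an average of quadratic models. Certificates of this kind come from dual averaging \cite{Nes}; see \cite{GL} for strongly convex objectives.

\begin{theorem}\label{th:prox}
Let A0--A3 hold.
\begin{itemize}
\item[a)] Let $\omega:=\min\{1,\eps/(8\bar\kappa)\}$, $\sigma_t:=\frac12\mu_t\,\omega^{1-2^{1-t}}$, and $\delta:=\eps/2$. Then PDDP stops with a $\eps$-solution of \eqref{pb} after at most $4\max\{1,8\bar\kappa/\eps\}^{2-2^{2-T}}$ iterations.
\item[b)] If A2$'$ holds, then with $\sigma_t:=\mu_t$ and $\delta:=0$ it does so after at most $\max\{1,8\bar\kappa/\eps\}$ iterations.
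\end{itemize}
\end{theorem}

In particular, PDDP solves the instance of Theorem~\ref{th:lower} in at most $8T\kappa/\eps$ iterations.

To discuss optimality, call a method \emph{stagewise} if it knows the sets $X_t$ and learns about the costs only from the following oracle. Given $t$, $z\in X_{t-1}$, and any finite convex function $\Gamma$, the oracle returns the minimizer $x$ and the optimal value of \eqref{V}. It also returns some $g\in\partial\Gamma(x)$ and $v$ such that $(-g,v)$ is a subgradient at $(x,z)$ of $F_t$ restricted to $X_t\times\R^{n_{t-1}}$. PDDP is stagewise and makes at most two calls per stage and iteration.

\begin{theorem}\label{th:oracle}
Fix $T\ge2$ and $M,\mu,\eps>0$ with $R:=(T-1)M^2/(\mu\eps)\ge4$. Suppose that a deterministic stagewise method returns a $\eps$-solution, using at most $K$ calls per stage, for every instance satisfying A0--A3 with $M_t=M$ and $\mu_t=\mu$ and every valid oracle. Then
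\[
K+1\ge\frac{R^{\,2-2^{2-T}}}{(32\nu)^2},\qquad\text{where}\quad\nu:=\min\{T-1,\lceil\log_2\log_2R\rceil\}.
\]
\end{theorem}

\subsection{Complexity for problem \eqref{pbc}}\label{ss:con}

Let $\mathcal R(x)$ be the vector of all residuals $A_tx_t+B_tx_{t-1}-b_t$. As in \cite{BGLM}, we assume that \eqref{pbc} is feasible and has a Lagrange multiplier. If $\Pi$ bounds the norm of this multiplier, then
\begin{equation}\label{mult}
E(x)\ge E^\star-\Pi\|\mathcal R(x)\|\qquad\forall\,x\in X.
\end{equation}
Let $\bar B>0$ bound the norms $\|B_t\|$. For a penalty function $\varphi$, consider \eqref{pb} with
\begin{equation}\label{pen}
F_t(x_t,x_{t-1}):=E_t(x_t)+\varphi(A_tx_t+B_tx_{t-1}-b_t)+\frac{\eps}{2TD_t^2}\|x_t-x_t^0\|^2 .
\end{equation}
The choice of $\varphi$ in part a) below is the one made in \cite{BGLM}.

\begin{theorem}\label{th:con}
Each of the following methods, applied to \eqref{pen} with tolerance $\eps/2$, returns a $\eps$-solution of \eqref{pbc}.
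\begin{itemize}
\item[a)] Multi-cut DDP with $\varphi=\frac\rho2\|\cdot\|^2$ and $\rho=(4\Pi+8)/\eps$. It takes at most $2+(1+4\chi)^{T-1}\log(1+\chi)$ iterations, where $\chi:=(4\Pi+8)\bar B^2TD^2/\eps^2$.
\item[b)] PDDP with $\varphi=(\Pi+1)\|\cdot\|$ and the parameters of Theorem~\ref{th:prox}(b). It takes at most $\max\{1,(4(\Pi+1)\bar BTD/\eps)^2\}$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases A0--A3 and A2$'$ hold with $\mu_t=\eps/(TD^2)$. Evaluating $G$ at a solution of \eqref{pbc} gives $G^\star\le E^\star+\eps/2$, so the output $y$ satisfies $E(y)\le G(y)\le E^\star+\eps$. Put $\zeta:=\|\mathcal R(y)\|$. By \eqref{mult}, the total penalty at $y$ is at most $\eps+\Pi\zeta$. If $\zeta>\eps$, then in both cases this penalty is at least $(\Pi+1)\zeta$, a contradiction. Thus $y$ is a $\eps$-solution of \eqref{pbc}.

In case a), A4 holds with $L_t=\rho\bar B^2=\chi\mu_t$, and $\sum_tL_tD_t^2/2\le\chi\eps/2$. Theorem~\ref{th:smooth} then gives the iteration count. In case b), we may take $M_t=(\Pi+1)\bar B$. Hence $\bar\kappa\le((\Pi+1)\bar BTD)^2/\eps$, and Theorem~\ref{th:prox}(b) applies.
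\end{proof}

Theorem~\ref{th:con} improves \eqref{oldc} within the family of DDP methods. Primal-dual splitting methods such as \cite{CP}, which exploit the linearity of the coupling directly, solve \eqref{pbc} in ${\cal O}(1/\eps)$ iterations, and we do not improve on them.

\section{Complexity analysis of FDDP and PDDP}\label{sec:analysis}

This section proves Theorems~\ref{th:upper}, \ref{th:smooth}, and~\ref{th:prox}, in that order.

\subsection{Analysis of FDDP}

As in \cite{BGLM,BG}, we aggregate stagewise errors with doubly exponential weights. The improvement has three sources: an additional geometric factor in the weights, a quadratic recursion in place of a linear one, and a bound on the first displacement that does not involve the starting point.

For $0\le t\le T-1$, define $C_t^k:=\sum_{s=t+1}^TF_s(x_s^k,x_{s-1}^k)\ge\Q_t(x_t^k)$ and
\[
\Delta_t^k:=\|x_t^{k+1}-x_t^k\|,\qquad a_t^k:=\frac{M_t\Delta_t^k}{4\kappa},\qquad S^k:=\sum_{t=1}^{T-1}a_t^k,\qquad d_t^k:=\frac{\Q_t(x_t^k)-m_t^k}{8\kappa}\ge0 .
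\]
Then $a_0^k=0$, and \eqref{kappa} gives, for $1\le t\le T-1$,
\begin{equation}\label{norm}
2M_t\Delta_t^k=8\kappa a_t^k,\qquad\frac{\mu_t}2(\Delta_t^k)^2\ge8\kappa(a_t^k)^2 .
\end{equation}
Summing the identities $F_s(x_s^k,x_{s-1}^k)=m_{s-1}^k-\Gamma_s^k(x_s^k)$ yields
\begin{equation}\label{tele}
C_t^k-m_t^k=\sum_{s=t+1}^{T-1}\big[m_s^k-\Gamma_s^k(x_s^k)\big].
\end{equation}
The first lemma restates estimates from \cite[Section 3]{BGLM} in the form we need.

\begin{lemma}\label{lm:basic}
For $k\ge1$ and $1\le t\le T-1$:
\begin{itemize}
\item[a)] $p^{k+1}\le8\kappa S^k$ and $d_{t-1}^{k+1}\le S^k$;
\item[b)] $d_{t-1}^{k+1}\le d_{t-1}^k-(a_t^k)^2+a_{t-1}^k$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By \eqref{cut} and Proposition~\ref{pr:V},
\[
m_s^{k+1}-\Gamma_s^{k+1}(x_s^{k+1})\le\V_s(x_s^{k+1};\Gamma_{s+1}^{k+1})-\ell_s^k(x_s^{k+1})\le2M_s\Delta_s^k .
\]
Hence \eqref{tele} gives $C_{t-1}^{k+1}-m_{t-1}^{k+1}\le8\kappa S^k$, which implies both claims.

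b) Using A3, $\Gamma_t^{k+1}\ge\oG_t^k$, the definition of a shadow, and A2, we get
\begin{align*}
m_{t-1}^{k+1}&\ge F_t(x_t^{k+1},x_{t-1}^k)+\oG_t^k(x_t^{k+1})-M_{t-1}\Delta_{t-1}^k\\
&\ge m_{t-1}^k+\frac{\mu_t}2(\Delta_t^k)^2-M_{t-1}\Delta_{t-1}^k .
\end{align*}
Subtract this from $\Q_{t-1}(x_{t-1}^{k+1})\le\Q_{t-1}(x_{t-1}^k)+M_{t-1}\Delta_{t-1}^k$ and apply \eqref{norm}.
\end{proof}

The next lemma removes the dependence on the starting point.

\begin{lemma}\label{lm:init}
We have $S^1\le T(T-1)$.
\end{lemma}

\begin{proof}
Let $1\le t\le T-1$. The point $x_t^1$ minimizes $F_t(\cdot,x_{t-1}^1)+\ell_t^0$ over $X_t$, and the slopes of $\ell_t^0$ and $\ell_t^1$ differ by at most $2M_t$. So, for all $u\in X_t$,
\begin{equation}\label{init}
F_t(u,x_{t-1}^1)+\ell_t^1(u)\ge F_t(x_t^1,x_{t-1}^1)+\ell_t^1(x_t^1)+\frac{\mu_t}2\|u-x_t^1\|^2-2M_t\|u-x_t^1\|.
\end{equation}
The last two terms add up to at least $-2\kappa$. Since $\Gamma_t^2\ge\ell_t^1$, minimizing over $u$ gives
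\[
\ell_{t-1}^1(x_{t-1}^1)\ge F_t(x_t^1,x_{t-1}^1)+\ell_t^1(x_t^1)-2\kappa\qquad(2\le t\le T-1).
\]
As $\ell_{T-1}^1(x_{T-1}^1)=C_{T-1}^1$, it follows that $\ell_t^1(x_t^1)\ge C_t^1-2\kappa(T-2)$ for $1\le t\le T-1$.

At $u=x_t^2$, the left-hand side of \eqref{init} is at most
\[
m_{t-1}^2+M_{t-1}\Delta_{t-1}^1\le\Q_{t-1}(x_{t-1}^1)+2M_{t-1}\Delta_{t-1}^1\le C_{t-1}^1+2M_{t-1}\Delta_{t-1}^1 .
\]
Inserting both estimates in \eqref{init} and dividing by $8\kappa$, we obtain $(a_t^1)^2\le a_t^1+a_{t-1}^1+(T-2)/4$. Therefore $a:=\max_ta_t^1$ satisfies $a(a-2)\le(T-2)/4$, which forces $a\le T$.
\end{proof}

Now let $\eta:=\min\{1/2,\eps/(24\kappa)\}$ and define
\[
\theta_t:=2^{t-1}\eta^{2^{T-1}-2^{T-t}}\quad(1\le t\le T-1),\qquad\theta:=\theta_{T-1},\qquad\Phi^k:=6\eta+\sum_{t=1}^{T-1}\theta_td_{t-1}^k .
\]
We have $\theta_1=1$ and, for $t\le T-2$,
\[
\theta_{t+1}/\theta_t=2\eta^{2^{T-t-1}}\le1/2,\qquad\theta_{t+1}^2/\theta_t=2^{t+1}\eta^{2^{T-1}} .
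\]
Consequently,
\begin{equation}\label{weights}
\theta\le2^{2-T},\qquad\sum_{t=1}^{T-1}\theta_t\le2,\qquad\sum_{t=1}^{T-2}\frac1{\theta_t}\le\frac1\theta,\qquad\sum_{t=1}^{T-2}\frac{\theta_{t+1}^2}{\theta_t}\le2^T\eta^{2^{T-1}}=4\theta\eta^2 .
\end{equation}

\begin{lemma}\label{lm:pot}
If $k\ge1$ and $p^{k+1}>\eps$, then $\Phi^{k+1}\le4S^k$ and $\Phi^k-\Phi^{k+1}\ge\theta(\Phi^{k+1})^2/144$.
\end{lemma}

\begin{proof}
Write $a_t=a_t^k$ and $S=S^k$. Lemma~\ref{lm:basic}(a) gives $S>3\eta$, and hence $\Phi^{k+1}\le6\eta+2S\le4S$. By Lemma~\ref{lm:basic}(b), the inequality $\theta_{t+1}a_t\le\theta_ta_t^2/2+\theta_{t+1}^2/(2\theta_t)$, and \eqref{weights},
\[
\Phi^k-\Phi^{k+1}\ge\theta a_{T-1}^2+\sum_{t=1}^{T-2}(\theta_ta_t^2-\theta_{t+1}a_t)\ge\theta a_{T-1}^2+\sum_{t=1}^{T-2}\frac{\theta_t}2a_t^2-2\theta\eta^2 .
\]
Since $1/\theta+\sum_{t\le T-2}2/\theta_t\le3/\theta$, the Cauchy--Schwarz inequality shows that the last expression is at least $\theta S^2/3-2\theta\eta^2\ge\theta S^2/9$. It remains to use $S\ge\Phi^{k+1}/4$.
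\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Suppose that the stopping test fails at iterations $1,\ldots,K$, where $K\ge2$. By Lemmas~\ref{lm:init} and~\ref{lm:pot}, for $2\le k\le K$ we have
\[
\theta\Phi^k\le4\theta S^1\le2^{4-T}T(T-1)\le12 .
\]
Lemma~\ref{lm:pot} then yields, for $2\le k<K$,
\[
\frac1{\Phi^{k+1}}-\frac1{\Phi^k}\ge\frac{\theta}{144+\theta\Phi^{k+1}}\ge\frac\theta{156}.
\]
Summing and using $\Phi^K\ge6\eta$, we get $K\le2+26/(\theta\eta)$. The claim follows because $\theta\eta=2^{T-2}\eta^{2^{T-1}-1}$.
\end{proof}

\subsection{Analysis of multi-cut DDP with smooth coupling}

Under A4, the slope of a new cut is controlled by the amount by which it is violated. As a result, each stage passes a fixed fraction of this violation to the preceding stage.

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Let $u$ attain the minimum defining $\V_t(x_t^k;\Gamma_{t+1}^{k+1})$. By Proposition~\ref{pr:V}, $s_t^k=\nabla_zF_{t+1}(u,x_t^k)$. Keeping $u$ fixed and using A4, we obtain
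\begin{equation}\label{smooth}
\V_t(z;\Gamma_{t+1}^{k+1})\le\ell_t^k(z)+\frac{L_t}2\|z-x_t^k\|^2\qquad\forall\,z\in\R^{n_t},\ k\ge0 .
\end{equation}
For $k=0$, this and \eqref{tele} give $p^1\le\sum_tL_tD_t^2/2$.

Fix $k\ge1$. The multi-cut models are defined on the whole space and increase with $k$, so
\begin{equation}\label{mono}
\Gamma_t^k\le\V_t(\cdot;\Gamma_{t+1}^k)\le\V_t(\cdot;\Gamma_{t+1}^{k+1})\quad\text{on }\R^{n_t}.
\end{equation}
Thus $\xi_t:=m_t^k-\Gamma_t^k(x_t^k)$ and $\zeta_t:=\V_t(x_t^k;\Gamma_{t+1}^{k+1})-m_t^k$ are nonnegative. Moreover, $\zeta_0=m_0^{k+1}-m_0^k$ and $\ell_t^k(x_t^k)-\Gamma_t^k(x_t^k)=\xi_t+\zeta_t$.

For $1\le t\le T-1$, choose $g\in\partial\Gamma_t^k(x_t^k)$ such that $x_t^k$ minimizes $F_t(\cdot,x_{t-1}^k)+\inner g\cdot$ over $X_t$. Let $\bar\ell:=\Gamma_t^k(x_t^k)+\inner g{\cdot-x_t^k}$. By \eqref{smooth} and \eqref{mono}, $\bar\ell\le\ell_t^k+\frac{L_t}2\|\cdot-x_t^k\|^2$ on $\R^{n_t}$, which means that
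\[
\|s_t^k-g\|^2\le2L_t(\xi_t+\zeta_t).
\]
For $\gamma\in[0,1]$ we have $\Gamma_t^{k+1}\ge(1-\gamma)\bar\ell+\gamma\ell_t^k$. With $\chi_t:=L_t/\mu_t$, condition A2 therefore gives
\[
\zeta_{t-1}\ge\gamma(\xi_t+\zeta_t)-\frac{\gamma^2\|s_t^k-g\|^2}{2\mu_t}\ge(\gamma-\chi_t\gamma^2)(\xi_t+\zeta_t).
\]
For $\gamma=1/(1+2\chi_t)$, the first factor on the right equals $(1+\chi_t)/(1+2\chi_t)^2\ge1/(1+4\chi_t)$. Hence $(1+4\chi_t)\zeta_{t-1}\ge\xi_t+\zeta_t$. Chaining these inequalities and using \eqref{tele}, we conclude that
\[
\Lambda\zeta_0\ge\sum_{t=1}^{T-1}\xi_t=G(x^k)-m_0^k\ge p^k .
\]
So $p^{k+1}\le p^k-\zeta_0\le(1-1/\Lambda)p^k$, and the theorem follows.
\end{proof}

\subsection{Analysis of PDDP}

One forward pass of PDDP determines the separable quadratic function
\[
\psi^k(u):=G(x^k)+\sum_{t=1}^{T-1}\inner{v_t^k-q_t^k}{u_t-x_t^k}+\frac12\|u-x^k\|_\sigma^2 .
\]
We first show that it minorizes the whole objective up to the error $\delta$.

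\begin{lemma}\label{lm:minor}
In both cases of Theorem~\ref{th:prox}, $\psi^k\le G+\delta$ on $X$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $R_t(u,z)\ge0$ be the left-hand side of \eqref{kkt} minus its right-hand side, so that $R_t(x_t^k,x_{t-1}^k)=0$. Fix $u\in X$, and put $u_0:=x_0$ and $h_t:=\|u_t-x_t^k\|$. Since $q_T^k=0$ and $h_0=0$,
\begin{equation}\label{rem}
G(u)-\psi^k(u)=\sum_{t=1}^TR_t(u_t,u_{t-1})-\sum_{t=1}^{T-1}\frac{\sigma_t}2h_t^2 .
\end{equation}

Consider case b). For $\alpha\in(0,1)$, evaluate $R_t$ at $(1-\alpha)(x_t^k,x_{t-1}^k)+\alpha(u_t,u_{t-1})$. By A2$'$, this gives $0\le\alpha R_t(u_t,u_{t-1})-\alpha(1-\alpha)\mu_th_t^2/2$. Dividing by $\alpha$ and letting $\alpha\to0$, we get $R_t(u_t,u_{t-1})\ge\mu_th_t^2/2$. So \eqref{rem} is nonnegative.

In case a), A2 gives $R_t(u_t,x_{t-1}^k)\ge\mu_th_t^2/2$. By A3 and \eqref{slopes},
\[
R_t(u_t,u_{t-1})\ge\frac{\mu_t}2h_t^2-2M_{t-1}h_{t-1}.
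\]
The numbers $\vartheta_t:=\omega^{1-2^{1-t}}\in(0,1]$ satisfy $\sigma_t=\vartheta_t\mu_t/2$ and $\vartheta_{t+1}^2=\omega\vartheta_t$. Using $R_t\ge\vartheta_tR_t$ for $t<T$ and $R_T\ge0$, we see that \eqref{rem} is at least
\[
\sum_{t=1}^{T-2}\Big(\frac{\vartheta_t\mu_t}4h_t^2-2\vartheta_{t+1}M_th_t\Big)\ge-\sum_{t=1}^{T-2}\frac{4\vartheta_{t+1}^2M_t^2}{\vartheta_t\mu_t}\ge-4\omega\bar\kappa\ge-\frac\eps2 .\qedhere
\]
\end{proof}

The next lemma identifies $c^{k+1}$ and $w^k$ as the minimizer and the minimum of a weighted average of these functions.

\begin{lemma}\label{lm:est}
Let $W_k:=k(k+1)/2$. For every $k\ge1$,
\begin{equation}\label{est}
\sum_{j=1}^kj\,\psi^j(u)=W_k\Big(w^k+\frac12\|u-c^{k+1}\|_\sigma^2\Big)\qquad\forall\,u,
\end{equation}
and
\begin{equation}\label{post}
G(y^k)-w^k\le\frac1{W_k}\sum_{j=1}^k\sum_{t=1}^{T-1}\frac{\|v_t^j-g_t^j\|^2}{\sigma_t}\le\frac8{k+1}\sum_{t=1}^{T-1}\frac{M_t^2}{\sigma_t}.
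\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{est} is trivial for $k=0$. If it holds for $k-1$, then its left-hand side for $k$ equals
\[
W_{k-1}\Big(w^{k-1}+\frac12\|u-c^k\|_\sigma^2\Big)+k\psi^k(u).
\]
This quadratic has the same Hessian as the right-hand side of \eqref{est} and, by \eqref{w}, the same value at $x^k$. Since $k\lambda_t^k=W_{k-1}\sigma_t$, block $t<T$ of its gradient at $x^k$ is
\[
W_{k-1}\sigma_t(x_t^k-c_t^k)+k(v_t^k-q_t^k)=k(v_t^k-g_t^k)\stackrel{\eqref{center}}=W_k\sigma_t(x_t^k-c_t^{k+1}).
\]
So the gradients agree as well, and \eqref{est} follows.

Next, \eqref{center} and \eqref{w} imply
\[
W_kw^k\ge W_{k-1}w^{k-1}+kG(x^k)-\frac k{k+1}\sum_{t=1}^{T-1}\frac{\|v_t^k-g_t^k\|^2}{\sigma_t}.
\]
Summing over the iterations and using $G(x^j)\ge G(y^k)$ for $j\le k$ gives the first inequality in \eqref{post}. The second follows from \eqref{slopes}.
\end{proof}

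\begin{proof}[Proof of Theorem~\ref{th:prox}]
Evaluate \eqref{est} at a solution of \eqref{pb} and use Lemma~\ref{lm:minor}. This gives $w^k-\delta\le G^\star$, so the returned point is a $\eps$-solution.

In case b), \eqref{post} reads $G(y^k)-w^k\le8\bar\kappa/(k+1)$, and the test is passed once $k+1\ge8\bar\kappa/\eps$. In case a), $\sigma_t\ge\frac12\mu_t\omega^{1-2^{2-T}}$ for $t\le T-1$, and $8\bar\kappa\le\eps/\omega$. Hence
\[
G(y^k)-w^k\le\frac{16\bar\kappa}{(k+1)\,\omega^{1-2^{2-T}}}\le\frac{2\eps}{(k+1)\,\omega^{2-2^{2-T}}}.
\]
This is at most $\eps-\delta=\eps/2$ once $k+1\ge4\omega^{-(2-2^{2-T})}$.
\end{proof}

\section{Worst-case instances}\label{sec:hard}

It suffices to prove Theorems~\ref{th:lower} and~\ref{th:oracle} for $M=2$ and $\mu=1$, that is, for $\kappa=4$. Multiplying all variables by $M/(2\mu)$ and all costs by $M^2/(4\mu)$ turns such an instance into one with constants $M$ and $\mu$. This scaling maps runs to runs and preserves $\kappa/\eps$.

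\subsection{An instance for FDDP}

We begin with the idea. The first stage moves at every iteration, by just enough that a new affine piece of $F_2$ becomes the largest, with a margin $r$. Each later stage turns the margin it receives into a displacement, along a new coordinate, whose length is the square root of that margin. The cuts already computed concern other coordinates and do not penalize this displacement. The last stage then pays $\eta=r^{1/2^{T-2}}$. Meanwhile the lower bound rises by only ${\cal O}(r^2)$ per iteration on average, so this behavior can last for about $\eta/r^2$ iterations.

\medskip\noindent\textbf{Parameters.} Let $\eta$ be the smallest integer power of $2$ with $\eta\ge32\eps$. Since $\eps\le2^{-11}$, we have $\eta\le1/64$. Put
\[
r_t:=\eta^{2^{T-1-t}}\quad(1\le t\le T-1),\qquad r:=r_1,\qquad\tau:=\frac1{32r},\qquad P:=\frac\eta{8r},\qquad N:=P\tau .
\]
Then $r_{T-1}=\eta$, $r_t^2=r_{t-1}$, and $r\le\eta^2$. Both $\tau$ and $P$ are even integers.

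We divide the iterations into epochs of length $\tau$. The epoch of $k\ge0$ is $q(k):=\lceil k/\tau\rceil$, and the position of $k\ge1$ in its epoch is $i(k):=k-\tau(q(k)-1)\in\{1,\ldots,\tau\}$. The levels $\beta_j:=r\,q(j+1)$, $0\le j\le N$, are nondecreasing and lie in $[r,\eta/8+r]$.

\medskip\noindent\textbf{First stage.} Let $X_1$ be the unit ball in the space of pairs $x=(x',x'')$, where $x'$ has coordinates $0,\ldots,N$ and $x''$ has coordinates $0,\ldots,P+1$. For $0\le j,k\le N$, define
\[
z_1^k:=2r\Big(e_k+\sum_{l=k}^{\tau q(k)}e_l,\ e_{q(k)}\Big),\qquad h_{1,j}(x):=x'(j)+r-\frac12x''(q(j+1)).
\]
Then $\|z_1^k\|^2\le4r^2(\tau+4)\le20\tau r^2<1$, and
\begin{equation}\label{hval}
h_{1,j}(z_1^k)=4r\,\mathbf 1[j=k]+2r\,\mathbf 1[k<j\le\tau q(k)]+r\,\mathbf 1[q(j+1)\ne q(k)]\in[0,5r].
\end{equation}
For $1\le k\le N$, let
\[
H_k:=\frac1{i(k)}\sum_{j=k-i(k)}^{k-1}h_{1,j},\qquad\phi_k(x):=12\,i(k)\,r^2-H_k(x)+\frac12\|x-z_1^k\|^2 .
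\]
Every index $j$ in this sum has $q(j+1)=q(k)$, so $H_k(z_1^k)=0$. We set $F_1:=\max_{1\le k\le N}\phi_k$, which does not depend on $x_0$.

\medskip\noindent\textbf{Later stages.} For $t\ge2$, let $X_t:=[0,1]^{N+2}$, with coordinates $0,\ldots,N+1$, and let $h_{t,j}(x):=x(j)$. Define
\begin{align*}
F_t(u,x)&:=\frac12\|u\|^2+\max_{0\le j\le N}\{h_{t-1,j}(x)-r_tu(j)\},\qquad2\le t\le T-1,\\
F_T(u,x)&:=\frac12\|u\|^2+\max\Big\{\eta-x(N+1),\ \max_{0\le j\le N}\{\beta_j+x(j)\}\Big\}.
\end{align*}
Each stage cost is half the squared norm of the decision plus a maximum of affine functions. The slopes with respect to the incoming state have norm at most $\sqrt5/2$. So A0--A3 and A2$'$ hold with $\mu_t=1$ and $M_t=2$.

Put $z_t^k:=r_te_k$ for $2\le t\le T-1$, $z_T^k:=0$, and $z^k:=(z_1^k,\ldots,z_T^k)$. The starting point is $x^0:=z^0$. Using \eqref{hval} for $t=1$, we have the margin property
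\begin{equation}\label{margin}
h_{t,k}(z_t^k)\ge h_{t,j}(z_t^k)+r_t\qquad(j\ne k,\ \ 1\le t\le T-1).
\end{equation}

\begin{lemma}\label{lm:F1}
For $1\le l\le N$, the function $F_1$ coincides with $\phi_l$ near $z_1^l$. In particular, $F_1(z_1^l)=12\,i(l)\,r^2$ and $\nabla F_1(z_1^l)=-\nabla H_l$.
\end{lemma}

\begin{proof}
It suffices to show that $\phi_k(z_1^l)<12\,i(l)\,r^2$ for $k\ne l$.

Suppose that $q(k)\ne q(l)$. Then $H_k(z_1^l)\ge r$ by \eqref{hval}, and $z_1^k$ is orthogonal to $z_1^l$. Hence $\phi_k(z_1^l)\le12\tau r^2-r+20\tau r^2=0$.

Suppose that $q(k)=q(l)$, and let $d:=|k-l|$. Then $\frac12\|z_1^k-z_1^l\|^2=2r^2(4+d)\le10dr^2$. If $k<l$, then $H_k(z_1^l)\ge0$ gives
\[
\phi_k(z_1^l)-12\,i(l)\,r^2\le(-12+10)dr^2<0 .
\]
If $k>l$, the indices $j=l,\ldots,k-1$ all occur in $H_k$, and each has $h_{1,j}(z_1^l)\ge2r$. Hence $H_k(z_1^l)\ge2dr/\tau=64dr^2$, and
\[
\phi_k(z_1^l)-12\,i(l)\,r^2\le(12+10-64)dr^2<0 .\qedhere
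\]
\end{proof}

The next lemma shows that all conservative runs produce the same trial points and cuts. We disregard the stopping test here; it will turn out to fail for all $k\le N$.

\begin{lemma}\label{lm:run}
In every conservative run, for $0\le k\le N$,
\[
x^k=z^k,\qquad\ell_t^k=\beta_k+h_{t,k}\quad(1\le t\le T-1).
\]
If $k\ge1$, then also $m_0^k=12\,i(k)\,r^2+\beta_{k-1}$ and $\oG_1^k\ge\beta_{k-1}+H_k$ on $X_1$.
\end{lemma}

\begin{proof}
A conservative run satisfies
\begin{equation}\label{sand}
\ell_t^{k-1}\le\Gamma_t^k\le\max_{j<k}\ell_t^j\quad\text{on }X_t\qquad(k\ge1).
\end{equation}
Assume that the lemma holds for all indices below $k$. If $k=0$, then $x^0=z^0$ and only the backward pass has to be considered.

\emph{Forward pass, stage $1$.} We claim that $\Gamma_1^k\ge\beta_{k-1}+H_k$ on $X_1$. If $i(k)=1$, the right-hand side is $\ell_1^{k-1}$. Otherwise $\beta_{k-2}=\beta_{k-1}$, and the right-hand side is a convex combination of $\ell_1^{k-1}$ and $\beta_{k-2}+H_{k-1}\le\oG_1^{k-1}$. This proves the claim, and therefore
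\begin{equation}\label{first}
F_1(x)+\Gamma_1^k(x)\ge12\,i(k)\,r^2+\beta_{k-1}+\frac12\|x-z_1^k\|^2\qquad\forall\,x\in X_1 .
\end{equation}
For $j<k$, \eqref{hval} gives
\[
\ell_1^j(z_1^k)=r\,q(j+1)+r\,\mathbf 1[q(j+1)<q(k)]\le r\,q(k)=\beta_{k-1}.
\]
So $\Gamma_1^k(z_1^k)=\beta_{k-1}$ by \eqref{sand} and the claim. By Lemma~\ref{lm:F1}, equality holds in \eqref{first} at $z_1^k$. Thus $x_1^k=z_1^k$, and $m_0^k$ has the stated value.

The point $z_1^k$ also minimizes $F_1+\oG_1^k$ over $X_1$, and $F_1$ is differentiable there. Hence, for $x\in X_1$,
\[
\oG_1^k(x)\ge\oG_1^k(z_1^k)-\inner{\nabla F_1(z_1^k)}{x-z_1^k}=\beta_{k-1}+H_k(x).
\]

\emph{Forward pass, later stages.} Let $2\le t\le T-1$ and suppose that $x_{t-1}^k=z_{t-1}^k$. On $X_t$ we have $\Gamma_t^k(u)\ge\beta_{k-1}+u(k-1)\ge\beta_{k-1}$, so
\[
F_t(u,z_{t-1}^k)+\Gamma_t^k(u)\ge\frac12\|u\|^2-r_tu(k)+h_{t-1,k}(z_{t-1}^k)+\beta_{k-1}.
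\]
The right-hand side is minimized at $u=r_te_k$, and equality holds at this point. Indeed, $\Gamma_t^k(r_te_k)\le\beta_{k-1}$ by \eqref{sand}, and the index $k$ attains the maximum in $F_t$ by \eqref{margin} and $r_t^2=r_{t-1}$. Hence $x_t^k=z_t^k$. Clearly $x_T^k=0$.

\emph{Backward pass.} The function $\V_{T-1}(\cdot;0)$ is the maximum that appears in $F_T$. At $z_{T-1}^k=\eta e_k$, the piece with index $k$ has value $\eta+\beta_k>\eta$, and all other pieces have value at most $\eta$. So $\ell_{T-1}^k=\beta_k+h_{T-1,k}$.

Now let $2\le t\le T-1$ and suppose that $\ell_t^k(u)=\beta_k+u(k)$. Then
\[
\beta_k+h_{t-1,k}\le\V_{t-1}(\cdot;\Gamma_t^{k+1})\le\beta_k+\max_{0\le j\le N}h_{t-1,j}\quad\text{on }\R^{n_{t-1}}.
\]
The lower bound follows by keeping only the index $k$ in $F_t$ and using $\Gamma_t^{k+1}\ge\ell_t^k$ and $(1-r_t)u(k)\ge0$. The upper bound follows by taking $u=0$ and using \eqref{sand}. By \eqref{margin}, the two bounds coincide near $z_{t-1}^k$. The subgradient in \eqref{cut} is therefore unique, and $\ell_{t-1}^k=\beta_k+h_{t-1,k}$.
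\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $K:=N/2=2^{-9}\eta^{1-2^{T-1}}$. Since $2^{T-1}-1\ge3$ and $\eta<64\eps$,
\[
K\ge(8\eta)^{1-2^{T-1}}\ge(2^9\eps)^{1-2^{T-1}},
\]
which is the required bound for $\kappa=4$.

a) Consider the point with $x_1=z_1^1$, $x_{T-1}=\eta e_{N+1}$, and all other blocks zero. Its cost shows that
\[
G^\star\le12r^2+5r+\frac{\eta^2}2+\beta_N\le\frac\eta8+7\eta^2\le\frac\eta4 .
\]
Let $y$ be a convex combination of $z^0,\ldots,z^N$. By \eqref{hval}, $F_1(y_1)\ge-H_1(y_1)\ge-5r$. For $2\le t\le T-1$, we have $h_{t-1,0}(y_{t-1})\ge0$, so
\[
F_t(y_t,y_{t-1})\ge\frac12y_t(0)^2-r_ty_t(0)\ge-\frac{r_t^2}2 .
\]
Finally, $y_{T-1}(N+1)=0$ gives $F_T(y_T,y_{T-1})\ge\eta$. Since $\sum_{t=2}^{T-1}r_t^2\le2\eta^2$, we obtain $G(y)\ge\eta-6\eta^2\ge3\eta/4$. Thus $G(y)-G^\star\ge\eta/2>\eps$. In view of Lemma~\ref{lm:run}, this proves a) and shows that the stopping test fails for all $k\le N$.

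b) Lemma~\ref{lm:run} gives $G^\star\ge m_0^N\ge rP=\eta/8$. For $k\le K$, it gives $m_0^k\le12\tau r^2+rP/2\le\eta^2+\eta/16$. Hence $G^\star-m_0^k\ge3\eta/64>\eps$.
\end{proof}

\subsection{An instance for stagewise methods}

We combine the same square-root amplification with the resisting oracle of Nemirovski and Yudin \cite{NY}.

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Let $n:=K+1$, $\gamma:=2-2^{1-\nu}$, and $J:=\lfloor(T-1)/\nu\rfloor\ge(T-1)/(2\nu)$. Define radii by $r_1:=n^{-1/(2\gamma)}$ and $r_{i+1}:=\sqrt{r_i}$, so that $r_\nu/\sqrt n=r_1^2$.

Split the first $J\nu$ stages into $J$ consecutive segments of length $\nu$. If $t$ is the $i$-th stage of a segment, let $X_t:=B(0;r_i)\subset\R^n$. Give this stage the cost $\frac12\|x_t\|^2$ if $i=1$, and the cost $\frac12\|x_t-(r_i/r_{i-1})x_{t-1}\|^2$ if $i>1$. Each remaining stage has $X_t:=\{0\}$ and cost $\frac12\|x_t\|^2$. Finally, for $j=1,\ldots,J$, add to the cost of stage $j\nu+1$ the term
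\[
f_j(x_{j\nu}):=\max_{1\le l\le n}s_j(l)\,x_{j\nu}(l),
\]
where the sign vectors $s_j\in\{-1,1\}^n$ are chosen below.

For $i>1$, the gradient with respect to the incoming state has norm at most $2r_i^2/r_{i-1}=2$ on $X_t\times X_{t-1}$. Every other stage is $1$-Lipschitz in the incoming state. So A0--A3 hold with $\mu_t=1$ and $M_t=2$. Taking $x_t=-r_is_j/\sqrt n$ at the $i$-th stage of segment $j$ shows that
\begin{equation}\label{optor}
G^\star\le J\Big(\frac{r_1^2}2-\frac{r_\nu}{\sqrt n}\Big)=-\frac J2\,n^{-1/\gamma}.
\end{equation}

Only calls at the stages $j\nu+1$ depend on the signs. Such a call, at a state $z$, can be answered from $f_j(z)$ and one subgradient of $f_j$ at $z$. When it is made, pick a coordinate $l$ maximizing $|z(l)|$ among those whose sign $s_j(l)$ is not yet fixed, and fix this sign so that $s_j(l)z(l)=|z(l)|$. No piece fixed later can be larger at $z$. Hence the earliest fixed piece that attains the maximum gives a value and a subgradient that are valid for every completion of $s_j$.

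When the method returns $y$, each $s_j$ still has a free coordinate, because $n=K+1$. Fix all free signs so that $s_j(l)y_{j\nu}(l)\ge0$. Then $G(y)\ge0$, and \eqref{optor} gives $\eps\ge Jn^{-1/\gamma}/2$. Since $R=4(T-1)/\eps$ and $\gamma\le2$,
\[
K+1\ge\Big(\frac R{16\nu}\Big)^\gamma\ge\frac{R^\gamma}{(16\nu)^2}.
\]
If $\nu=T-1$, then $\gamma=2-2^{2-T}$. Otherwise $2^\nu\ge\log_2R$, so $R^{2^{1-\nu}}\le4$ and $R^\gamma\ge R^2/4$. The stated bound follows in both cases.
\end{proof}

\section{Conclusion}

The dimension-free worst-case complexity of FDDP is $\Theta(\kappa/\eps)^{2^{T-1}-1}$, and classical multi-cut DDP attains it. The problem class itself is much easier. Under the same assumptions, PDDP needs at most quadratically many passes in $\bar\kappa/\eps$, and its bound is nearly optimal for deterministic stagewise methods.

Two questions are left open. We have not determined whether the singly exponential bound of Theorem~\ref{th:smooth} is tight. Our results are also deterministic, and it would be interesting to know whether a correction such as \eqref{center} improves the dimension-free bounds of \cite{BG} for sampled forward passes.

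\end{document}
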